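\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PL}{\mathrm{PL}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\op}{\mathrm{op}}

\title{Learning Markov Random Fields and Spin Glasses\\ of Any Order from One Sample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Pseudo-likelihood is the standard method for fitting a Gibbs distribution to a single observed configuration. Dagan, Daskalakis, Dikkala, and Kandiros \cite{dddk2021} proved that, for Ising models of bounded width, its squared error is at most of the order of the metric entropy of the model class. For interactions among three or more variables, guarantees valid at all temperatures have been limited to a known interaction tensor with an unknown scalar multiplier. We prove an entropy bound for every order. Let $\cH$ be any class of Hamiltonians of degree at most $d$ on $\{-1,1\}^n$ whose discrete Hessians have operator norm at most $M$. From one sample, with probability at least $1-\delta$, maximum pseudo-likelihood has squared error at most
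\[
C(d,M)\log\frac{e\,\cN(\cH,1/n)}{\delta},
\]
where $\cN$ is a covering number. The error covers the conditional probabilities and, with weights that discount frozen variables, the interactions of all orders. For fields of bounded width it dominates the squared Frobenius error of the order-$d$ tensor. The assumption also admits dense spin glasses at every temperature, and we show that all parameters of a mixed $p$-spin model are jointly estimable at rate $n^{-1/2}$. The proof replaces conditioning to a high-temperature regime by a reverse Poincar\'e inequality that survives an arbitrary change of measure.
\end{abstract}

\section{Introduction}\label{sec:introduction}

Spatial and network data often consist of one configuration of many dependent variables. A basic model for such data is the Markov random field of order $d$,
\[
\mu_H(x)\propto e^{H(x)},\qquad H(x)=\sum_{1\le|S|\le d}A_S\,x_S,\qquad x\in\{-1,1\}^n,
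\]
where $x_S=\prod_{i\in S}x_i$. The case $d=2$ is the Ising model. We observe a single $X\sim\mu_H$, know that the Hamiltonian $H$ lies in a class $\cH$, and wish to estimate it. The likelihood involves an intractable normalizing constant, so one usually maximizes Besag's log pseudo-likelihood \cite{besag1975},
\[
\PL(H;x)=\sum_{i=1}^n\log\mu_H(x_i\mid x_{-i}),
\]
which is explicit and concave in the coefficients. Its analysis is difficult because the summands are dependent, and at low temperature $\mu_H$ need not have decay of correlations or concentration of measure.

Chatterjee \cite{chatterjee2007} showed that this dependence can be overcome when there is one parameter. For an Ising model whose interaction matrix is known up to an inverse temperature $\beta$ and has bounded operator norm, he obtained
\[
|\widehat\beta-\beta|=O_P(n^{-1/2})
\]
under a nondegeneracy condition, at every temperature. Later work treated other scalings \cite{bm2018} and an unknown external field \cite{gm2020,csw2024}. Dagan, Daskalakis, Dikkala, and Kandiros \cite{dddk2021} then gave a theory for arbitrary classes. Call $\max_i\sum_{S\ni i}|A_S|$ the \emph{width} of $H$. For any class $\mathcal A$ of interaction matrices of bounded width, they proved that, with probability at least $1-\delta$,
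\begin{equation}\label{eq:intro-dddk}
\|\widehat A-A\|_F^2\lesssim\log\cN(\mathcal A,\|\cdot\|_{\op},1/n)+\log\frac1\delta+\log\log n .
\end{equation}
This one bound covers linear families, sparse matrices, and independent samples, which can be viewed as one sample of a block model.

Much less is known for $d\ge3$, although such interactions define group effects in networks, exponential random graphs with triangle terms, and $p$-spin glasses. Daskalakis, Dikkala, and Panageas \cite{ddp2020} estimate the strength of a known hypergraph interaction together with regression coefficients in the external field. Mukherjee, Son, and Bhattacharya \cite{msb2022} estimate the inverse temperature of a known tensor. Recently, Mukherjee, Sen, and Wu \cite{msw2026} studied joint estimation of the temperature and the field for a known cubic tensor with bounded row sums. With many independent samples, there are algorithms for fields of bounded width \cite{km2017,vml2020}, for spin glasses at high temperature \cite{ajkpv2024}, and for random spin glasses at low temperature \cite{ck2025}. To our knowledge, it has remained open whether an analogue of \eqref{eq:intro-dddk} holds for any order $d\ge3$.

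The proof of \eqref{eq:intro-dddk} conditions on some of the spins so that the others satisfy Dobrushin's condition, whatever values the conditioned spins take. This reduction is unavailable for spin glasses of higher order. In the $3$-spin model $H=\frac\beta n\sum_{i<j<k}g_{ijk}x_ix_jx_k$ with standard Gaussian $g_{ijk}$, every pair of sites has a boundary condition under which its coupling is about $\beta\sqrt{2/\pi}$. For large $\beta$, not even two sites are weakly dependent under all boundary conditions.

\paragraph{Our contribution.}
We prove an entropy bound for every order and every temperature. Call $H$ \emph{$M$-smooth} if its discrete Hessian has operator norm at most $M$ at every point of the cube. Anari, Jain, Koehler, Pham, and Vuong \cite{ajkpv2024} used this condition, with $M$ below a small constant, to prove rapid mixing. Here $M$ is arbitrary. The condition then holds for all fields of bounded order and width and, with high probability, for $p$-spin glasses, whose width grows polynomially in $n$.

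For any class $\cH$ of $M$-smooth Hamiltonians of degree at most $d$, Theorem~\ref{thm:main} shows that the maximum pseudo-likelihood estimator satisfies
\[
\sum_{i=1}^n\bigl(\mu_{\widehat H}(X_i\mid X_{-i})-\mu_H(X_i\mid X_{-i})\bigr)^2
\le C(d,M)\log\frac{e\,\cN(\cH,1/n)}{\delta}
\]
with probability at least $1-\delta$. The same bound holds for a weighted sum of squared errors of the interactions of all orders. When the width is at most $W$, it yields
\[
\sum_{|S|=d}(\widehat A_S-A_S)^2\le C(d,W)\log\frac{e\,\cN(\cH,1/n)}{\delta}.
\]
This is the order-$d$ analogue of \eqref{eq:intro-dddk}, with no $\log\log n$ term, and its linear dependence on the entropy cannot be improved in general.

For spin glasses with $k$ unknown parameters spread over several orders, we obtain the rate $\sqrt{(k+\log(1/\delta))/n}$. In particular, all temperatures and the external field of a mixed $p$-spin model are jointly $\sqrt n$-consistently estimable from one sample. Our results concern binary spins and fixed $d$ and $M$. We do not optimize the dependence of the constants on these two parameters.

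\paragraph{Proof outline.}
Fix an alternative $H+f$. We show that a small power of the pseudo-likelihood ratio has expectation at most one, even after a multiple of the loss is added to the exponent. The derivative of the logarithmic moment generating function is an expectation under a tilted measure $\nu$. We compare $\nu$ with $\mu_H$ only through the sum $J$ of the relative entropies of their one-site conditional laws, so that mixing plays no role.

Integration by parts for $\mu_H$ remains valid under $\nu$, up to an error controlled by $J$. Applying it twice at each order, from order $d$ downwards, bounds all higher derivatives of $f$ by its first derivatives and $J$. These higher derivatives in turn determine how much the tilt changes the conditional laws. For a small tilt we obtain an inequality for $J$ that closes on itself, and it follows that the moment generating function is nonincreasing near zero.

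Bounding a moment generating function through one-site resampling is an idea from Chatterjee's work on exchangeable pairs \cite{chatterjee2007stein}. Inequalities with an information term in place of relative entropy are studied in \cite{glwy2009}. We also use the classical device of averaging the candidate density with the true one \cite{vdg2000}. The main new ingredient is Proposition~\ref{prop:reverse}.

\section{Notation and Preliminaries}\label{sec:preliminaries}

Fix $d\ge2$ and $M>0$. The letter $C$ and the constants in $O(\cdot)$ depend only on $d$ and $M$ unless we say otherwise, and may change from line to line. The Euclidean norm is $|\cdot|$. A function written without an argument is evaluated at the current point $x\in\{-1,1\}^n$.

Let $x^{(j)}$ be $x$ with coordinate $j$ negated. We identify a function $g$ on the cube with its multilinear extension, so that
\[
\partial_jg(x)=\tfrac12x_j\bigl(g(x)-g(x^{(j)})\bigr).
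\]
This derivative does not depend on $x_j$, and
\begin{equation}\label{eq:calculus}
g(x^{(j)})=g-2x_j\partial_jg,\qquad \partial_j(gg')=g\,\partial_jg'+g'(x^{(j)})\,\partial_jg .
\end{equation}
For Hamiltonians and their differences, subscripts denote derivatives: $H_i=\partial_iH$, $H_{ij}=\partial_i\partial_jH$, and $f_S=\partial_Sf=(\prod_{j\in S}\partial_j)f$. Thus $\partial_jf_S$ equals $f_{S\cup\{j\}}$ if $j\notin S$ and vanishes if $j\in S$. The Hessian $\nabla^2H=(H_{ij})$ has zero diagonal, and $H$ is $M$-smooth if $\max_x\|\nabla^2H(x)\|_{\op}\le M$. This places no restriction on the linear part of $H$.

Hamiltonians are taken modulo additive constants, with the norm $\|H\|_*=\max_{i,x}|H_i(x)|$. We write $\cN(\cH,\varepsilon)$ for the smallest size of a subset of $\cH$ that is an $\varepsilon$-net of $\cH$ in this norm.

For $\mu=\mu_H$, put
\[
p_i=\mu(x_i\mid x_{-i})=\frac{1+x_i\tanh H_i}{2},\qquad c_i=1-p_i,
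\]
\[
r_i=x_i-\tanh H_i=2x_ic_i,\qquad w_i=\cosh^{-2}H_i=4p_ic_i .
\]
So $c_i$ is the probability that resampling spin $i$ flips it, $r_i$ is its residual, and $w_i$ is its conditional variance. Let $c_S=\prod_{i\in S}c_i$ and $w_S=\prod_{i\in S}w_i$. Note that $e^{-2|H_i|}\le w_i\le\min(1,4c_i)$.

We use two facts about a matrix $Z$ with $\|Z\|_{\op}\le K$. Its rows and columns have Euclidean norm at most $K$. Hence, by Schur's test,
\begin{equation}\label{eq:schur}
|Y_{ij}|\le Z_{ij}^2\ \text{ for all }i,j\quad\Longrightarrow\quad\|Y\|_{\op}\le K^2 .
\end{equation}
For $M$-smooth $H$ and $|S|\le d$, the numbers $b_{S,j}=(\sum_{i\in S}H_{ij}^2)^{1/2}$ satisfy $b_{S,j}\le M$ and $\sum_jb_{S,j}^2\le dM^2$. They control how the weights respond to a flip. All lemmas are proved in Appendix~\ref{app:lemmas}.

\begin{lemma}\label{lem:weights}
Let $H$ be $M$-smooth and $1\le|S|\le d$. At every $x$ the following hold.
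\begin{enumerate}
\item[(a)] If $j\notin S$, then $C^{-1}c_S\le c_S(x^{(j)})\le Cc_S$ and $|\partial_jc_S|\le Cc_Sb_{S,j}$.
\item[(b)] For every $j$, $\ w_S(x^{(j)})/w_S=1+4x_j\sum_{i\in S}H_{ij}\tanh H_i+O(b_{S,j}^2)=1+O(b_{S,j})$.
\item[(c)] There is a matrix $B=B(x)$ with zero diagonal and $\|B\|_{\op}\le C$ such that $\partial_j\tanh H_l=B_{jl}w_l$ for all $j,l$.
\end{enumerate}
\end{lemma}

The next lemma bounds all derivatives of a polynomial by its supremum, with no dependence on the dimension.

\begin{lemma}\label{lem:polynomial}
Let $P:\{-1,1\}^n\to\R^m$ have degree at most $d$. There is $C_d$, depending only on $d$, such that for every $x$ in the cube,
\[
\sum_{T\subseteq[n]}|\partial_TP(x)|^2\le C_d\max_{y\in\{-1,1\}^n}|P(y)|^2 .
\]
\end{lemma}

Suppose that $f$ has degree at most $d$ and is $2M$-smooth. Apply Lemma~\ref{lem:polynomial} to $P=(\nabla^2f)v$ for a fixed $v\in\R^n$. For $i\notin T$, the $i$th coordinate of $\partial_TP$ is $\sum_jv_j\partial_jf_{T\cup\{i\}}$. Hence there is $L=L(d,M)\ge\max(1,M)$ such that, at every $x$,
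\begin{equation}\label{eq:flatten}
\bigl\|(\partial_jf_S)_{S\ne\emptyset,\;j\in[n]}\bigr\|_{\op}\le L .
\end{equation}
Taking columns, rows, and single entries of this matrix gives
\begin{equation}\label{eq:rows}
\sum_{S\ne\emptyset}(\partial_jf_S)^2\le L^2,\qquad
\sum_j(\partial_jf_S)^2\le L^2\ \ (S\neq\emptyset),\qquad
|f_S|\le L\ \ (|S|\ge2).
\end{equation}

\section{Main Result}\label{sec:main}

Let $H$ be the true Hamiltonian and let $H'=H+f$ be a candidate, with conditional probabilities $p_i'$. We measure the error of $H'$ at a configuration $x$ by
\begin{equation}\label{eq:loss}
D(H',H;x)=\sum_{i=1}^n(p_i'-p_i)^2+\sum_{S\ne\emptyset}w_S\min(f_S^2,1),
\end{equation}
where the weights $w_S$ are those of $H$. The numbers $f_S(x)$ are the Taylor coefficients of $H'-H$ at $x$. For $|S|=d$ they equal $A'_S-A_S$.

\begin{theorem}\label{thm:main}
Let $\cH$ be a class of $M$-smooth Hamiltonians of degree at most $d$. Let $H\in\cH$, $X\sim\mu_H$, and $\delta\in(0,1)$. With probability at least $1-\delta$, every $H'\in\cH$ satisfies
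\[
D(H',H;X)\le C\left[\bigl(\PL(H;X)-\PL(H';X)\bigr)_++\log\frac{e\,\cN(\cH,1/n)}{\delta}\right],
\]
where $C$ depends only on $d$ and $M$.
\end{theorem}

The first term on the right vanishes when $H'$ maximizes $\PL(\cdot\,;X)$ over $\cH$. For an approximate maximizer it is at most the optimization error.

Two features of \eqref{eq:loss} are dictated by the problem. First, some weighting is needed, because a large field can freeze a spin and hide its interactions. Second, the coefficients of lower order must be taken at $X$ rather than at the origin. To see this, let $\mu_H$ have independent spins of mean $m\ne0$, and let $f=-(\sum_ix_i-nm)^2/n$. Then $f$ is $2$-smooth and $\KL(\mu_H\|\mu_{H+f})=\log\E_{\mu_H}e^f-\E_{\mu_H}f\le1$, yet each linear coefficient of $f$ equals $2m$.

\subsection{Reduction to a Single Alternative}\label{subsec:reduction}

The theorem will follow from an exponential inequality for one pair of Hamiltonians.

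\begin{proposition}\label{prop:exp}
There are $\lambda,\epsilon>0$, depending only on $d$ and $M$, with the following property. If $H$ and $H'$ are $M$-smooth and $H'-H$ has degree at most $d$, then
\[
\E_{\mu_H}\exp\Bigl(\lambda\bigl[\PL(H';X)-\PL(H;X)+\epsilon D(H',H;X)\bigr]\Bigr)\le1 .
\]
\end{proposition}

To use it for an infinite class, we need to pass from a net to the whole class. Let $H',H''\in\cH$, and suppose that $g=H'-H''$ has $\|g\|_*\le1/n$. The logarithm of a conditional probability is a $2$-Lipschitz function of the local field, so
\begin{equation}\label{eq:net-pl}
|\PL(H';x)-\PL(H'';x)|\le2 .
\end{equation}
Lemma~\ref{lem:polynomial} with $P=\nabla g$ gives $\sum_{S\ne\emptyset}(\partial_Sg)^2\le C_d/n$. The conditional probabilities of $H'$ and $H''$ differ by at most $1/n$. Since $\min((s+t)^2,1)\le2\min(s^2,1)+2t^2$, we conclude that
\begin{equation}\label{eq:net-loss}
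D(H',H;x)\le2D(H'',H;x)+C .
\end{equation}

Until the proof of Proposition~\ref{prop:exp} is complete, we fix $H$ and $H'$ as in its statement and write $\mu=\mu_H$ and $f=H'-H$. The function $f$ is $2M$-smooth, so \eqref{eq:flatten} and \eqref{eq:rows} apply.

\subsection{A Reverse Poincar\'e Inequality under a Change of Measure}\label{subsec:reverse}

Let $\nu$ be any strictly positive probability measure on the cube. Denote by $\nu_j$ and $\mu_j$ the conditional laws of $x_j$ given $x_{-j}$, and define
\[
J=\sum_{j=1}^n\E_\nu\,\KL(\nu_j\|\mu_j).
\]
Let $\G g=\sum_jr_j\partial_jg$. This is minus the generator of the Glauber dynamics of $\mu$. Let $\tau$ be the projection of $\R$ onto $[-3L,3L]$. For $k\ge1$, put
\[
Q_k=\E_\nu\sum_{|S|=k}c_S\,\tau(f_S)^2,\qquad R_k=\E_\nu\sum_{|S|=k}c_S\,(\G f_S)^2 .
\]
By \eqref{eq:rows}, the truncation has no effect when $k\ge2$. Also, $Q_k=0$ for $k>d$ and $R_k=0$ for $k\ge d$.

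\begin{proposition}\label{prop:reverse}
For every strictly positive $\nu$,
\[
\sum_{k=1}^d(Q_k+R_k)\le C(Q_1+J).
\]
\end{proposition}

The proof uses the following approximate integration by parts. It is an exact identity when $\nu=\mu$.

\begin{lemma}\label{lem:parts}
There are functions $\kappa_j(x_{-j})\in[0,1]$ with $\E_\nu\sum_j(1-\kappa_j)c_j\le J$ such that, for arbitrary functions $g_1,\dots,g_n$ on the cube,
\begin{equation}\label{eq:parts}
\Bigl|\E_\nu\sum_jr_jg_j-2\,\E_\nu\sum_j\kappa_jc_j\,\partial_jg_j\Bigr|\le\Bigl(8J\;\E_\nu\sum_jc_jg_j^2\Bigr)^{1/2}.
\end{equation}
Moreover, $\E_{\nu_j}c_j\le\frac32w_j+2\,\KL(\nu_j\|\mu_j)$ for every $j$ and $x_{-j}$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:reverse}]
Fix $1\le k<d$. In this proof, $\sum_S$ runs over $|S|=k$, and $\sum_{S,j}$ runs over $|S|=k$ and $j\notin S$. With this convention,
\begin{equation}\label{eq:next-level}
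\E_\nu\sum_{S,j}c_Sc_j(\partial_jf_S)^2=(k+1)Q_{k+1}.
\end{equation}

Let $(a_S)$ be any family of functions and set $\Sigma=\E_\nu\sum_Sc_Sa_S^2$. We apply \eqref{eq:parts} to
\[
g_j=\sum_Sc_Sa_S\,\partial_jf_S .
\]
We have $\sum_jr_jg_j=\sum_Sc_Sa_S\,\G f_S$. By \eqref{eq:flatten} and $c_j,c_S\le1$, we also have $\E_\nu\sum_jc_jg_j^2\le L^2\Sigma$. Since $\partial_jf_S$ does not depend on $x_j$ and vanishes for $j\in S$, the product rule \eqref{eq:calculus} gives
\[
\partial_jg_j=\sum_{S\not\ni j}\partial_jf_S\,\bigl[a_S\,\partial_jc_S+c_S(x^{(j)})\,\partial_ja_S\bigr].
\]
By Lemma~\ref{lem:weights}(a), the Cauchy--Schwarz inequality, \eqref{eq:next-level}, and $\sum_jb_{S,j}^2\le dM^2$, the first term in the bracket contributes at most
\[
C\,\E_\nu\sum_{S,j}c_jc_S\,|\partial_jf_S|\,|a_S|\,b_{S,j}\le C\sqrt{\Sigma\,Q_{k+1}} .
\]
Therefore
\begin{equation}\label{eq:master}
\Bigl|\E_\nu\sum_Sc_Sa_S\,\G f_S-2\,\E_\nu\sum_{S,j}\kappa_jc_j\,c_S(x^{(j)})\,\partial_jf_S\,\partial_ja_S\Bigr|
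\le C\sqrt{\Sigma\,(J+Q_{k+1})}.
\end{equation}
We use this inequality with two choices of $(a_S)$.

\smallskip
\noindent\emph{Step 1: a bound on $R_k$.}
We first commute $\partial_j$ with $\G$. We have $\partial_jr_j=1$, and Lemma~\ref{lem:weights}(c) gives $\partial_jr_l=-B_{jl}w_l$ for $l\ne j$. Hence, by \eqref{eq:calculus}, every function $g$ satisfies
\[
\partial_j\G g=\partial_jg+\G\partial_jg-\sum_lB_{jl}w_l\,\partial_lg+2x_j\sum_lB_{jl}w_l\,\partial_j\partial_lg .
\]
We bound the third term using $\|B\|_{\op}\le C$, and the fourth using the Cauchy--Schwarz inequality along row $j$ of $B$. Since $w_l^2\le4c_l$, this gives
\[
\sum_jc_j(\partial_j\G g)^2\le C\Bigl[\sum_jc_j(\partial_jg)^2+\sum_jc_j(\G\partial_jg)^2+\sum_{j,l}c_jc_l(\partial_j\partial_lg)^2\Bigr].
\]
Take $g=f_S$, multiply by $c_S$, sum over $S$, and integrate to obtain
\[
\E_\nu\sum_{S,j}c_Sc_j(\partial_j\G f_S)^2\le C(Q_{k+1}+R_{k+1}+Q_{k+2}).
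\]
Now choose $a_S=\G f_S$ in \eqref{eq:master}, so that $\Sigma=R_k$. Lemma~\ref{lem:weights}(a) and the Cauchy--Schwarz inequality yield
\[
R_k\le C\sqrt{Q_{k+1}(Q_{k+1}+R_{k+1}+Q_{k+2})}+C\sqrt{R_k(J+Q_{k+1})}.
\]
Solving for $R_k$,
\begin{equation}\label{eq:step1}
R_k\le C(J+Q_{k+1}+Q_{k+2}+R_{k+1}).
\end{equation}

\smallskip
\noindent\emph{Step 2: a bound on $Q_{k+1}$.}
Choose $a_S=\tau(f_S)$, so that $\Sigma=Q_k$, and let
\[
T=\E_\nu\sum_{S,j}\kappa_jc_j\,c_S(x^{(j)})\,\partial_jf_S\,\partial_j\tau(f_S).
\]
By \eqref{eq:master} and the Cauchy--Schwarz inequality,
\[
T\le C\sqrt{Q_k(R_k+J+Q_{k+1})}.
\]
Every summand of $T$ is nonnegative, because $\tau$ is nondecreasing.

We compare $T$ with the left side of \eqref{eq:next-level}, which we split into three parts. The part carrying the factor $1-\kappa_j$ is at most $L^2J$, by Lemma~\ref{lem:parts} and the first bound in \eqref{eq:rows}. Next consider the terms carrying the factor $\kappa_j$ for which $|f_S(x)|>L$. For such $S$ we have $\sum_j(\partial_jf_S)^2\le L^2\le\tau(f_S)^2$, so these terms contribute at most $Q_k$. In the remaining terms $|f_S(x)|\le L$, and hence $|f_S(x^{(j)})|\le3L$. There $\partial_j\tau(f_S)=\partial_jf_S$, so by Lemma~\ref{lem:weights}(a) they contribute at most $CT$. Thus
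\begin{equation}\label{eq:step2}
Q_{k+1}\le L^2J+Q_k+C\sqrt{Q_k(R_k+J+Q_{k+1})}.
\end{equation}

\smallskip
\noindent\emph{Step 3: downward induction.}
We claim that $Q_{k+1}+R_k\le C(Q_k+J)$ for $1\le k\le d$. For $k=d$ the left side is zero. Suppose that the claim holds for $k+1$. Then \eqref{eq:step1} gives $R_k\le C(J+Q_{k+1})$. Substituting this into \eqref{eq:step2} gives
\[
Q_{k+1}\le C(Q_k+J)+\tfrac12Q_{k+1},
\]
and the claim for $k$ follows. Chaining these $d$ inequalities proves the proposition.
\end{proof}

\subsection{From the Change of Measure to the Exponential Moment}\label{subsec:tilt}

We work with modified versions of the pseudo-likelihood ratio and of the loss. Put
\[
\ell_i=\log\frac{p_i+p_i'}{2p_i},\qquad
\eta_i=1-\E_{\mu_i}e^{\ell_i/2},\qquad
\Delta_i=\frac{\tanh H_i'-\tanh H_i}{2}.
\]
Then $p_i'-p_i=x_i\Delta_i$, and $\eta_i\ge0$ is a squared Hellinger distance. Neither $\eta_i$ nor $\Delta_i$ depends on $x_i$. With $\chi(t)=t^2/(1+t^2)$, let
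\[
V=\sum_i\Delta_i^2+\sum_{S\ne\emptyset}w_S\,\chi(f_S).
\]
The inequality between arithmetic and geometric means and the bound $\chi(t)\ge\frac12\min(t^2,1)$ give
\begin{equation}\label{eq:domination}
\sum_i\ell_i\ge\frac12\bigl[\PL(H';x)-\PL(H;x)\bigr],\qquad V\ge\frac12D(H',H;x).
\end{equation}

The first of the next two lemmas describes how $\ell_i$ depends on its own spin.

\begin{lemma}\label{lem:onesite}
For every $i$, every $x_{-i}$, and every law $\nu_i$ of $x_i$,
\[
\Delta_i^2+w_i\min(f_i^2,1)\le C\eta_i,\qquad
-\E_{\mu_i}\ell_i\le6\eta_i,\qquad
\E_{\nu_i}\ell_i\le2\,\KL(\nu_i\|\mu_i)-2\eta_i .
\]
\end{lemma}

The second controls the effect of a spin on all the other terms.

\begin{lemma}\label{lem:gradient}
Let $e_j=\sum_{i\ne j}\partial_j\ell_i$. At every $x$,
\[
V+\sum_jc_j\bigl(e_j^2+(\partial_jV)^2\bigr)
\le C\Bigl[\sum_i\Delta_i^2+\sum_{S\ne\emptyset}c_S\,\tau(f_S)^2+\sum_jc_j(\G f_j)^2\Bigr].
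\]
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:exp}]
For a strictly positive $\nu$, write $\cE=\E_\nu\sum_i\eta_i$. Since $f_i$ does not depend on $x_i$, the last assertion of Lemma~\ref{lem:parts} and the first assertion of Lemma~\ref{lem:onesite} give
\[
Q_1\le9L^2\,\E_\nu\sum_ic_i\min(f_i^2,1)\le C(\cE+J).
\]
Combining this with Lemma~\ref{lem:gradient}, Proposition~\ref{prop:reverse}, and $\Delta_i^2\le C\eta_i$, we obtain a constant $K=K(d,M)\ge1$ such that, for every strictly positive $\nu$,
\begin{equation}\label{eq:K}
\E_\nu V+\E_\nu\sum_jc_j\bigl(e_j^2+(\partial_jV)^2\bigr)\le K(\cE+J).
\end{equation}
Set
\[
\epsilon=\frac1{2K},\qquad t_0=\frac1{16(1+\sqrt K)},\qquad F=\sum_i\ell_i+\epsilon V .
\]
Fix $t\in[0,t_0]$ and take $\nu\propto e^{tF}\mu$. We show that $\E_\nu F\le0$.

Given $x_{-j}$, the function $\log(\nu_j/\mu_j)$ equals $tF$ up to an additive constant. Therefore
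\[
\KL(\nu_j\|\mu_j)\le\KL(\nu_j\|\mu_j)+\KL(\mu_j\|\nu_j)=t\,(\E_{\nu_j}F-\E_{\mu_j}F).
\]
Let $z_j=e_j+\epsilon\,\partial_jV$. Neither $z_j$ nor $F-\ell_j-x_jz_j$ depends on $x_j$. Since $\E_{\nu_j}x_j-\E_{\mu_j}x_j=\E_{\nu_j}r_j$, Lemma~\ref{lem:onesite} gives
\[
\E_{\nu_j}F-\E_{\mu_j}F\le2\,\KL(\nu_j\|\mu_j)+4\eta_j+\E_{\nu_j}[r_jz_j].
\]
By \eqref{eq:K}, $\E_\nu\sum_jc_jz_j^2\le2K(\cE+J)$. We sum over $j$, integrate, and apply \eqref{eq:parts} with $g_j=z_j$, for which $\partial_jg_j=0$. The result is
\[
J\le t\Bigl[2J+4\cE+\sqrt{16KJ(\cE+J)}\Bigr]\le4t(1+\sqrt K)(\cE+J)\le\frac{\cE+J}{4}.
\]
Hence $J\le\cE/3$. Using Lemma~\ref{lem:onesite} and \eqref{eq:K} once more,
\[
\frac{\mathrm d}{\mathrm dt}\log\E_\mu e^{tF}=\E_\nu F\le2J-2\cE+\frac{\cE+J}{2}\le-\frac23\cE\le0 .
\]
This holds for all $t\in[0,t_0]$, so $\E_\mu e^{t_0F}\le1$. By \eqref{eq:domination}, the proposition follows with $\lambda=t_0/2$.
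\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume that $\cN=\cN(\cH,1/n)$ is finite. Fix a $1/n$-net of this size inside $\cH$. By Proposition~\ref{prop:exp}, Markov's inequality, and a union bound, with probability at least $1-\delta$ every $H''$ in the net satisfies
\[
\epsilon D(H'',H;X)\le\PL(H;X)-\PL(H'';X)+\frac1\lambda\log\frac{\cN}{\delta}.
\]
For an arbitrary $H'\in\cH$, take a nearest point $H''$ of the net and apply \eqref{eq:net-pl} and \eqref{eq:net-loss}.
\end{proof}

\section{Markov Random Fields and Spin Glasses}\label{sec:applications}

Theorem~\ref{thm:main} also applies to $N$ independent samples $X^1,\dots,X^N$. Together they form one sample of the Hamiltonian $\sum_tH(x^t)$ on $nN$ sites. Its Hessian is block diagonal, so it is again $M$-smooth. Let $\widehat H\in\cH$ have total pseudo-likelihood at least that of $H$, and let $h_{\max}=\max_{i,t}|H_i(X^t)|$. For $|S|=d$ we have $|\widehat A_S-A_S|\le L$ by \eqref{eq:rows}, and each block has $w_S\ge e^{-2dh_{\max}}$. Hence, with probability at least $1-\delta$,
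\begin{equation}\label{eq:frobenius}
\sum_{|S|=d}(\widehat A_S-A_S)^2\le\frac{Ce^{2dh_{\max}}}{N}\log\frac{e\,\cN(\cH,1/(nN))}{\delta}.
\end{equation}
We first specialize this to bounded width.

\begin{corollary}\label{cor:width}
Let every member of $\cH$ have degree at most $d$ and width at most $W$. For every $N\ge1$, with probability at least $1-\delta$,
\[
\sum_{|S|=d}(\widehat A_S-A_S)^2\le\frac{C(d,W)}{N}\log\frac{e\,\cN(\cH,1/(nN))}{\delta}.
\]
The logarithm of the covering number is at most $k\log(1+2WnN)$ if $\cH$ lies in a linear space of dimension $k$. It is at most $s\log\bigl((n+1)^d(1+2WnN)\bigr)$ if each member of $\cH$ has at most $s$ nonzero coefficients.
\end{corollary}

\begin{proof}
Width at most $W$ implies $\|H\|_*\le W$ and $\sum_j|H_{ij}|\le(d-1)W$ for every $i$. So \eqref{eq:frobenius} applies with $M=(d-1)W$ and $h_{\max}\le W$. The covering bounds follow from the volume bound for separated subsets of a ball in a normed space. In the sparse case it is applied to each of at most $(n+1)^{ds}$ supports.
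\end{proof}

The linear dependence on the entropy is necessary for every $d$. Take $k\le n/d$ disjoint sets $S_1,\dots,S_k$ of size $d$ and the $2^k$ Hamiltonians $\sum_a\sigma_ax_{S_a}$ with $\sigma\in\{-1,1\}^k$. Under the uniform prior, each $\sigma_a$ has posterior variance $\cosh^{-2}1$ given one sample. So every estimator has worst-case expected squared error at least $k\cosh^{-2}1$. We do not claim that the factor $\log(nN)$ is needed for linear families.

As an example, consider the exponential random graph model on $m\ge3$ vertices with Hamiltonian $a\cdot\#\{\text{edges}\}+(b/m)\cdot\#\{\text{triangles}\}$, where $(a,b)$ ranges over a bounded set. Its width is bounded, and it has $\binom m3$ cubic coefficients equal to $b/(8m)$. Corollary~\ref{cor:width} gives $(\widehat b-b)^2\lesssim\log(m/\delta)/m$ from one graph, in every phase of the model.

We turn to families whose coefficients have squared sum of order $n$. Here the parameters of all orders can be recovered, and no logarithm appears. For $1\le p\le d$, let $v\mapsto H^{(p)}[v]$ be a linear map from $\R^{k_p}$ to the homogeneous multilinear polynomials of degree $p$, where $k_p\ge0$. For $\theta=(\theta^{(1)},\dots,\theta^{(d)})\in\R^k$, with $k=\sum_pk_p\ge1$, put
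\[
H[\theta]=\sum_{p=1}^dH^{(p)}[\theta^{(p)}].
\]

\begin{corollary}\label{cor:parametric}
Suppose that, for every $p$ and every unit vector $v\in\R^{k_p}$, the polynomial $H^{(p)}[v]$ is $M$-smooth and its squared coefficients sum to at least $\alpha n$, where $\alpha>0$. For $p=1$, suppose also that its coefficients lie in $[-M,M]$. Let $|\theta|\le R$ and $X\sim\mu_{H[\theta]}$. There is $C_1=C_1(d,M,\alpha,R)$ such that, whenever
\[
\rho:=C_1\sqrt{\frac{k+\log(1/\delta)}{n}}\le1,
\]
the following holds with probability at least $1-\delta$. The concave function $\PL(H[\,\cdot\,];X)$ attains its maximum on $\R^k$, and every maximizer $\widehat\theta$ satisfies $|\widehat\theta-\theta|\le\rho$.
\end{corollary}

\begin{proof}
In this proof, constants may also depend on $\alpha$ and $R$. A homogeneous $g$ of degree $p\ge2$ satisfies Euler's identity $(p-1)\nabla g=(\nabla^2g)x$. It follows that, for every $v\in\R^k$, the Hamiltonian $H[v]$ is $\sqrt dM|v|$-smooth and
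\begin{equation}\label{eq:gradient}
|\nabla H[v](x)|^2\le dM^2n|v|^2 .
\end{equation}

We first show that there is $c_0>0$ such that, for all $x$ and all $|v|\le1$,
\begin{equation}\label{eq:coercive}
D(H[\theta+v],H[\theta];x)\ge c_0n|v|^2 .
\end{equation}
Write $f=H[v]=\sum_SA_Sx_S$ and $t_p=|v^{(p)}|$. For every site $i$ we have $\sum_{S\ni i,\,|S|=p}A_S^2\le L^2t_p^2$. This follows from \eqref{eq:rows} when $p\ge2$ and from the assumption when $p=1$. By \eqref{eq:gradient}, for a large enough constant $h$, the set $U=\{i:|\partial_iH[\theta](x)|\le h\}$ omits at most $\alpha n/(2L^2)$ sites. Hence
\[
\sum_{S\subseteq U,\ |S|=p}A_S^2\ge\frac{\alpha nt_p^2}{2},
\]
and $w_S\ge e^{-2dh}$ for all sets in this sum.

For $|S|=p$ we have $f_S=A_S+\partial_Sg$, where $g=\sum_{q>p}H^{(q)}[v^{(q)}]$. Since $|A_S|\le L$,
\[
A_S^2\le L^2\min(A_S^2,1)\le2L^2\bigl[\min(f_S^2,1)+(\partial_Sg)^2\bigr].
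\]
Lemma~\ref{lem:polynomial} with $P=\nabla g$, together with \eqref{eq:gradient}, gives $\sum_{S\neq\emptyset}(\partial_Sg)^2\le Cn\sum_{q>p}t_q^2$. Writing $D$ for the left side of \eqref{eq:coercive}, we obtain $nt_p^2\le C(D+n\sum_{q>p}t_q^2)$. Downward induction on $p$ proves \eqref{eq:coercive}.

Let $\Lambda(v)=\PL(H[\theta+v];X)-\PL(H[\theta];X)$. This function is concave, and by \eqref{eq:gradient} its Hessian is at least $-dM^2nI$. Take $\lambda$ and $\epsilon$ from Proposition~\ref{prop:exp} for the smoothness parameter $\sqrt dM(R+1)$. Fix a constant $\gamma\in(0,1)$ with $dM^2\gamma^2\le\epsilon c_0$. The sphere of radius $\rho$ contains a $\gamma\rho$-net of size at most $(3/\gamma)^k$. By Proposition~\ref{prop:exp}, \eqref{eq:coercive}, and a union bound, with probability at least $1-\delta$ every point $v'$ of this net satisfies
\begin{equation}\label{eq:sphere}
\Lambda(v')\le-\epsilon c_0n\rho^2+\frac{k\log(3/\gamma)+\log(1/\delta)}{\lambda}<-\frac{\epsilon c_0n\rho^2}{2},
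\end{equation}
provided that $C_1$ is large enough.

On this event, suppose that a maximizer $\widehat v$ of $\Lambda$ over the ball of radius $\rho$ lies on the sphere. Then $\nabla\Lambda(\widehat v)=s\widehat v$ for some $s\ge0$. Concavity and $\Lambda(0)=0$ give $\Lambda(\widehat v)\ge s\rho^2$. A nearest point $v'$ of the net therefore satisfies
\[
\Lambda(v')\ge s\rho^2-s\gamma\rho^2-\tfrac12dM^2n\gamma^2\rho^2\ge-\tfrac12\epsilon c_0n\rho^2,
\]
which contradicts \eqref{eq:sphere}. So all maximizers over the ball are interior points. By concavity, they are exactly the maximizers over $\R^k$.
\end{proof}

Gaussian spin glasses satisfy these assumptions.

\begin{lemma}\label{lem:gaussian}
Let $2\le p\le d$ and $1\le k_p\le n$. Let $H^{(p)}[v]=n^{-(p-1)/2}\sum_{|S|=p}\langle g_S,v\rangle x_S$, where the $g_S$ are independent standard Gaussian vectors in $\R^{k_p}$. There is $C_d$ such that, for $n\ge C_d$, the following holds with probability at least $1-e^{-n}$. For every unit vector $v$, the polynomial $H^{(p)}[v]$ is $C_d$-smooth and its squared coefficients sum to at least $n/C_d$.
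\end{lemma}

Taking $k_p=1$ for all $p$ gives the mixed $p$-spin model with known disorder,
\[
H(x)=h\sum_ix_i+\sum_{p=2}^d\frac{\beta_p}{n^{(p-1)/2}}\sum_{|S|=p}g_Sx_S .
\]
By Corollary~\ref{cor:parametric}, unconstrained maximum pseudo-likelihood estimates $(h,\beta_2,\dots,\beta_d)$ from one sample with error $O_P(n^{-1/2})$, for every value of this vector. This contains the cases of a pure $p$-spin model without field \cite{chatterjee2007,msb2022} and of the Sherrington--Kirkpatrick model with a field \cite{csw2024}.

Finally, the disorder itself can be learned from several samples at any temperature.

\begin{corollary}\label{cor:disorder}
Let $H=\beta n^{-(d-1)/2}\sum_{|S|=d}g_Sx_S$, where $\beta>0$ and the $g_S$ are unknown independent standard Gaussians. Let $n\ge C_d$, with $C_d$ as in Lemma~\ref{lem:gaussian}. Given $N$ independent samples, let $\widehat H$ maximize the pseudo-likelihood over the $C_d\beta$-smooth homogeneous polynomials of degree $d$. With probability at least $1-3/n$ over the disorder and the samples,
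\[
\sum_{|S|=d}(\widehat A_S-A_S)^2\le\frac{n^d}{N}\exp\Bigl(C(d,\beta)\sqrt{\log(nN)}\Bigr).
\]
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:gaussian}, $H$ belongs to the class with probability at least $1-e^{-n}$. By Euler's identity, the class lies in a $\|\cdot\|_*$-ball of radius $C_d\beta\sqrt n$ in dimension $\binom nd$. Its log covering number at scale $1/(nN)$ is thus at most $C(d,\beta)\,n^d\log(nN)$.

It remains to bound $h_{\max}$. As in \cite{ck2025}, we use the fact that typical local fields are much smaller than the width. The law of $X_{-i}$ has density at most $\cosh H_i$ with respect to the Gibbs measure of $H-x_iH_i$ on the other spins. That measure is independent of the coefficients of $H_i$. For fixed $x_{-i}$, the variable $H_i$ is a centered Gaussian $Z$ of variance at most $\beta^2$. By the Cauchy--Schwarz inequality,
\[
\mathbb P\{|H_i(X)|>u\}\le\E\bigl[\cosh(Z)\mathbf 1_{\{|Z|>u\}}\bigr]\le\sqrt2\,e^{\beta^2-u^2/(4\beta^2)} .
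\]
A union bound gives $h_{\max}\le C(\beta)\sqrt{\log(nN)}$ with probability at least $1-1/n$. Now apply \eqref{eq:frobenius} with $\delta=1/n$.
\end{proof}

Corollary~\ref{cor:disorder} is a statistical statement only. Its constraint set is convex, but we do not have an efficient membership test for it when $d\ge3$.

\newpage
\appendix
\section{Proofs of Lemmas}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:weights}}
\begin{proof}
Flipping $x_j$ changes $H_i$ by $-2x_jH_{ij}$, which has absolute value at most $2M$.

(a) For fixed $x_i$, the function $\log c_i=-\log(1+e^{2x_iH_i})$ is $2$-Lipschitz in $H_i$. Hence, for $j\notin S$,
\[
|\log c_S(x^{(j)})-\log c_S|\le4\sum_{i\in S}|H_{ij}|\le4\sqrt d\,b_{S,j}\le4\sqrt dM .
\]
Both assertions follow by exponentiating.

(b) The function $-2\log\cosh$ has derivative $-2\tanh$ and a bounded second derivative. Therefore
\[
\log w_S(x^{(j)})-\log w_S=4x_j\sum_{i\in S}H_{ij}\tanh H_i+O(b_{S,j}^2).
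\]
The right side is $O(b_{S,j})$ and is bounded. It remains to use $e^u=1+u+O(u^2)$ for bounded $u$.

(c) We have $|\tanh''|\le2\cosh^{-2}$, and $\cosh^{-2}$ changes by a factor of at most $e^{4M}$ on an interval of length $2M$. Taylor's formula gives $\partial_j\tanh H_l=w_l\,(H_{jl}+O(H_{jl}^2))$. The resulting matrix $B$ has zero diagonal, and $\|B\|_{\op}\le M+CM^2$ by \eqref{eq:schur}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:polynomial}}
\begin{proof}
Fix $x$ and $|t|\le1/2$. Let $Y$ have independent $\pm1$ coordinates with $\E Y=tx$. By multilinearity,
\[
P(Y)=\sum_{|T|\le d}\partial_TP(tx)\prod_{l\in T}(Y_l-tx_l).
\]
The products are orthogonal and have second moments $(1-t^2)^{|T|}\ge(3/4)^d$. So the vector $\Pi(t)=(\partial_TP(tx))_T$ satisfies
\[
|\Pi(t)|^2\le(4/3)^d\,\E|P(Y)|^2\le(4/3)^d\max_y|P(y)|^2 .
\]
The map $\Pi$ is a polynomial in $t$ of degree at most $d$. Lagrange interpolation writes $\Pi(1)$ as a linear combination of its values at $d+1$ fixed points of $[-1/2,1/2]$, with coefficients that depend only on $d$. This proves the bound.
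\end{proof}

\subsection{Proof of Lemma~\ref{lem:parts}}
\begin{proof}
Fix $j$ and $x_{-j}$. Write $\mu_\pm$ and $\nu_\pm$ for the conditional probabilities of $x_j=\pm1$, and $g_\pm$ for the two values of $g_j$. Put $u=\sqrt{\nu_+\mu_-}$ and $v=\sqrt{\nu_-\mu_+}$. Then
\[
\E_{\nu_j}c_j=u^2+v^2,\qquad \E_{\nu_j}[c_jg_j^2]=u^2g_+^2+v^2g_-^2 .
\]
Jensen's inequality gives $\sqrt{\nu_+\mu_+}+\sqrt{\nu_-\mu_-}\ge e^{-\KL(\nu_j\|\mu_j)/2}$, and hence
\[
(u-v)^2=1-\bigl(\sqrt{\nu_+\mu_+}+\sqrt{\nu_-\mu_-}\bigr)^2\le\KL(\nu_j\|\mu_j).
\]
Define $\kappa_j=2uv/(u^2+v^2)\in[0,1]$. Then $\E_{\nu_j}[(1-\kappa_j)c_j]=(u-v)^2$, which gives the first assertion.

Since $r_j=2x_jc_j$,
\[
\E_{\nu_j}[r_jg_j]=2(u^2g_+-v^2g_-)=2uv(g_+-g_-)+2(u-v)(ug_++vg_-).
\]
The first term on the right equals $2\,\E_{\nu_j}[\kappa_jc_j\partial_jg_j]$. The absolute value of the second is at most $\bigl(8\,\KL(\nu_j\|\mu_j)\,\E_{\nu_j}[c_jg_j^2]\bigr)^{1/2}$. Integrating, summing over $j$, and applying the Cauchy--Schwarz inequality proves \eqref{eq:parts}.

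For the last assertion, assume by symmetry that $\mu_-\le1/2$. Then $u^2\le\mu_-\le w_j/2$, and $v^2\le2u^2+2(u-v)^2$. Adding these bounds gives $u^2+v^2\le\frac32w_j+2\,\KL(\nu_j\|\mu_j)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:onesite}}
\begin{proof}
Let $z=e^{\ell_i/2}$. Then $z\ge2^{-1/2}$, $\E_{\mu_i}z^2=1$, and
\[
\E_{\mu_i}(1-z)=\eta_i,\qquad\E_{\mu_i}(1-z)^2=2\eta_i .
\]
The second identity gives
\[
\eta_i=\frac12\sum_{x_i=\pm1}\Bigl(\sqrt{p_i}-\sqrt{(p_i+p_i')/2}\Bigr)^2\ge\frac1{32}\sum_{x_i=\pm1}\frac{\Delta_i^2}{\max(p_i,p_i')}.
\]
In particular, $\Delta_i^2\le32\eta_i$. The odds of the two conditional laws differ by the factor $e^{2|f_i|}$. So for one of the two values of $x_i$, the larger of $p_i$ and $p_i'$ is at least $e^{|f_i|}$ times the smaller. For that value,
\[
\frac{\Delta_i^2}{\max(p_i,p_i')}\ge(1-e^{-|f_i|})^2p_i\ge(1-e^{-|f_i|})^2\,\frac{w_i}{4}.
\]
This proves the first assertion.

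For $z\ge1/2$ we have $-\log z\le(1-z)+(1-z)^2$. Hence $-\E_{\mu_i}\ell_i\le2(\eta_i+2\eta_i)=6\eta_i$. Finally, the variational formula for relative entropy gives
\[
\tfrac12\E_{\nu_i}\ell_i\le\KL(\nu_i\|\mu_i)+\log\E_{\mu_i}z\le\KL(\nu_i\|\mu_i)-\eta_i . \qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:gradient}}
\begin{proof}
Let $\mathcal R$ denote the bracket on the right side of the lemma. Write $V=V_1+V_2$, where $V_1=\sum_i\Delta_i^2$. Since $w_S\le4^dc_S$ for $|S|\le d$ and $\chi(t)\le\min(t^2,1)\le\tau(t)^2$, we have $V\le C\mathcal R$. By \eqref{eq:rows}, we also have
\begin{equation}\label{eq:higher}
\sum_j\sum_{S\ne\emptyset}c_jc_S(\partial_jf_S)^2\le d\,\mathcal R .
\end{equation}
We treat $e_j$, $\partial_jV_1$, and $\partial_jV_2$ in turn, after computing the effect of one flip on one conditional probability.

\smallskip
\noindent\emph{The effect of one flip.}
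Fix $i\ne j$. Flipping $x_j$ adds $a=-4x_ix_jH_{ij}$ to the log-odds $\log(p_i/c_i)=2x_iH_i$. Hence $p_i(x^{(j)})=p_i/(p_i+c_ie^{-a})$, so that
\[
\log p_i(x^{(j)})-\log p_i=c_ia+\Psi(c_i,a),\qquad c_i(x^{(j)})-c_i=\Phi(c_i,a),
\]
where
\[
\Psi(c,a)=-\log\bigl(1+c(e^{-a}-1)\bigr)-ca,\qquad
\Phi(c,a)=\frac{\partial\Psi}{\partial a}=\frac{c(1-c)(e^{-a}-1)}{1+c(e^{-a}-1)} .
\]
On $[0,1]\times[-4M,4M]$ the denominator is at least $e^{-4M}$, and differentiation gives
\[
\Bigl|\frac{\partial\Psi}{\partial a}\Bigr|\le Cc|a|,\qquad
\Bigl|\frac{\partial\Psi}{\partial c}\Bigr|\le Ca^2,\qquad
\Bigl|\frac{\partial\Phi}{\partial a}\Bigr|\le Cc,\qquad
\Bigl|\frac{\partial\Phi}{\partial c}\Bigr|\le C|a| .
\]
The same formulas hold for $H'$, with $c_i'=c_i-x_i\Delta_i$ and $a'=-4x_ix_jH'_{ij}$. Put
\[
m_{ij}=|H_{ij}|+|H'_{ij}|,\qquad
\xi_{ij}=c_i|f_{ij}|\,m_{ij}+|\Delta_i|\,m_{ij}^2,\qquad
u_i=\log(p_i'/p_i).
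\]
Compare the values of $\Psi$ and $\Phi$ at $(c_i,a)$ and $(c_i',a')$ by passing through $(c_i,a')$. This gives
\begin{align}
\partial_ju_i&=r_if_{ij}-2\Delta_iH'_{ij}+O(\xi_{ij}),\label{eq:du}\\
|\partial_j\Delta_i|&\le C\bigl(c_i|f_{ij}|+|\Delta_i|\,m_{ij}\bigr).\label{eq:dDelta}
\end{align}
Since $|f_{ij}|\le m_{ij}\le2M$ and $c_i,|\Delta_i|\le1$, equation \eqref{eq:du} also implies $(\partial_ju_i)^2\le C\xi_{ij}$.

\smallskip
\noindent\emph{The terms $e_j$.}
We have $\ell_i=s(u_i)$ for $s(t)=\log((1+e^t)/2)$. This function satisfies $0<s'<1$, $s'(0)=1/2$, and $0<s''\le1/4$. Let $s_i=s'(u_i(x))$. Since $|u_i|\le2|f_i|$, we have $|s_i-\frac12|\le\min(|f_i|,1)$. Taylor's formula gives $\partial_j\ell_i=s_i\partial_ju_i+O((\partial_ju_i)^2)$. Summing over $i\ne j$ and using \eqref{eq:du},
\[
e_j=\frac12\G f_j+\sum_i\Bigl(s_i-\frac12\Bigr)r_if_{ij}-2\sum_is_i\Delta_iH'_{ij}+O\Bigl(\sum_i\xi_{ij}\Bigr).
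\]
We square each term, multiply by $c_j$, and sum over $j$. The first term gives at most $\mathcal R$. By the operator norm bounds on $\nabla^2f$ and $\nabla^2H'$, the second and third give at most $C\sum_ic_i\min(f_i^2,1)$ and $CV_1$. For the last term, the Cauchy--Schwarz inequality and \eqref{eq:schur} give
\[
\sum_jc_j\Bigl(\sum_ic_i|f_{ij}|m_{ij}\Bigr)^2\le4M^2\sum_{i,j}c_ic_jf_{ij}^2,\qquad
\sum_j\Bigl(\sum_i|\Delta_i|m_{ij}^2\Bigr)^2\le CV_1 .
\]
With \eqref{eq:higher}, this shows that $\sum_jc_je_j^2\le C\mathcal R$.

\smallskip
\noindent\emph{The terms $\partial_jV_1$.}
By \eqref{eq:calculus},
\[
\partial_jV_1=2\sum_i\Delta_i\,\partial_j\Delta_i-2x_j\sum_i(\partial_j\Delta_i)^2 .
\]
Lemma~\ref{lem:weights}(c), applied to $H$ and to $H'$, shows that the matrix $(\partial_j\Delta_i)$ has zero diagonal and operator norm at most $C$. In particular, $\sum_i(\partial_j\Delta_i)^2\le C$ for each $j$. Using \eqref{eq:dDelta} and \eqref{eq:higher},
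\[
\sum_jc_j(\partial_jV_1)^2\le CV_1+C\sum_{i,j}c_j(\partial_j\Delta_i)^2\le CV_1+C\sum_{i,j}c_ic_jf_{ij}^2\le C\mathcal R .
\]

\smallskip
\noindent\emph{The terms $\partial_jV_2$.}
All sums over $S$ now run over $1\le|S|\le d$. Write
\[
V_2(x^{(j)})-V_2=\sum_S\bigl(w_S(x^{(j)})-w_S\bigr)\chi(f_S)+\sum_Sw_S(x^{(j)})\bigl[\chi(f_S(x^{(j)}))-\chi(f_S)\bigr].
\]
In the first sum we use the expansion of Lemma~\ref{lem:weights}(b). In the second, the bracket equals $-2x_j\chi'(f_S)\partial_jf_S+O((\partial_jf_S)^2)$, because $\chi''$ is bounded. Since $(\chi')^2\le4\chi$, replacing $w_S(x^{(j)})$ by $w_S$ in front of the linear part costs at most
\[
Cw_S\,b_{S,j}\,|\chi'(f_S)|\,|\partial_jf_S|\le Cw_S\bigl[b_{S,j}^2\,\chi(f_S)+(\partial_jf_S)^2\bigr].
\]
Let $y_i=\sum_{S\ni i}w_S\chi(f_S)$, so that $\sum_Sw_S\chi(f_S)b_{S,j}^2=\sum_iy_iH_{ij}^2$. We obtain
\[
\partial_jV_2=-2\sum_iy_iH_{ij}\tanh H_i+\sum_Sw_S\chi'(f_S)\,\partial_jf_S
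+O\Bigl(\sum_iy_iH_{ij}^2\Bigr)+O\Bigl(\sum_Sw_S(\partial_jf_S)^2\Bigr).
\]
By \eqref{eq:rows}, $y_i\le1+L^2$. Also $\sum_iy_i\le dV_2$, and therefore $\sum_iy_i^2\le CV_2$.

Again we square each term, multiply by $c_j$, and sum over $j$. The first and third terms give at most $CV_2$, by smoothness and \eqref{eq:schur}. The second gives at most $L^2\sum_Sw_S^2\chi'(f_S)^2\le CV_2$, by \eqref{eq:flatten}. The sum in the fourth term is at most $L^2$ for each $j$, so this term gives at most $C\sum_{j,S}c_jc_S(\partial_jf_S)^2$. By \eqref{eq:higher}, $\sum_jc_j(\partial_jV_2)^2\le C\mathcal R$, which completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:gaussian}}
\begin{proof}
Fix $x$ and unit vectors $u\in\R^n$ and $v\in\R^{k_p}$. The variable $u^\top\nabla^2H^{(p)}[v](x)\,u$ is a centered Gaussian. By the Cauchy--Schwarz inequality, its variance is at most
\[
n^{-(p-1)}p^2\sum_{|S|=p}\ \sum_{\substack{i,j\in S\\ i\ne j}}u_i^2u_j^2\le\frac{p^2}{n}.
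\]
Each of the two unit spheres has a $1/4$-net with at most $9^n$ points. The supremum of the absolute value over $u$ and $v$ is at most three times the maximum over these nets. A union bound over the nets and the $2^n$ values of $x$ gives $C_d$-smoothness for all unit $v$, with probability at least $1-e^{-2n}$.

The matrix with rows $g_S$ is a standard Gaussian matrix of size $\binom np\times k_p$. Its smallest singular value is at least $\binom np^{1/2}-\sqrt{k_p}-t$ with probability at least $1-2e^{-t^2/2}$ \cite[Corollary~5.35]{vershynin2012}. Take $t=2\sqrt n$. Since $p\ge2$, for large $n$ this lower bound is at least $\frac12\binom np^{1/2}$. The squared coefficients of $H^{(p)}[v]$ then sum to at least $\frac14n^{-(p-1)}\binom np\ge n/C_d$ for every unit $v$. The total failure probability is at most $3e^{-2n}\le e^{-n}$.
\end{proof}

\end{document}
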